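# The Sample Complexity of Sparse Bandit List Classification with Nonlinear Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandit multiclass list classification, a learner sees a context, predicts $m$ out of $K$ labels, and is told which of them are among the at most $s$ correct ones. Known sparse-reward bounds score a list by its number of correct labels. We ask what happens when a list is scored by whether it contains a correct label (pass@$m$), or by any other nondecreasing function $g$ of that number. For every fixed $m$ and $g$, we show that the worst-case sample complexity of competing with a policy class $\Pi$ is, up to a factor $O(\log K)$,

$$
\Bigg(\frac{s^{d}}{\varepsilon^2}+\frac K\varepsilon+\frac1\varepsilon\sum_{k\in I_g,\;k\ge2}\min\big\{K,\;s\,\varepsilon^{-1/(k-1)}\big\}^{k}\Bigg)\log|\Pi| .
$$

Here $d$ is the degree of $g$, and $I_g$ is the set of orders at which $g$ has a *positive* finite difference.

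For pass@$m$, only odd orders appear. With constant $s$ and $K\ge1/\varepsilon$, pass@2 therefore has the single-label rate $K/\varepsilon+\varepsilon^{-2}$, while pass@$m$ has rate $K/\varepsilon+\varepsilon^{-5/2}$ for all $s,m\ge3$. Estimating the values of all policies obeys the same formula with every order $k\le d$ included, and has rate $K/\varepsilon+\varepsilon^{-3}$ in both cases. Our algorithm avoids this cost by running multiplicative weights on a one-sided combinatorial sieve.

## 1 Introduction

A contextual bandit learner observes the reward only of the action it chose. With $K$ actions, this usually multiplies the sample complexity by $K$. Sparse rewards are an exception. Following Erez et al. (2024) and Erez and Koren (2025), Erez et al. (2026) proved that when reward vectors have $L_1$-norm at most $s$, an $\varepsilon$-optimal policy can be found in

$$
\widetilde O\Big(\Big(\frac{s}{\varepsilon^2}+\frac K\varepsilon\Big)\log\frac{|\Pi|}{\delta}\Big)
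$$

rounds. They extended this to *bandit multiclass list classification*. There, each context has a set $Y$ of at most $s$ correct labels, and the learner predicts a list $a$ of $m$ labels, observes $a\cap Y$, and earns $|a\cap Y|$.

Lists are often judged differently. A shortlist of candidate programs, diagnoses or search results succeeds if at least one entry is right, so its score is $\mathbf 1\{a\cap Y\ne\emptyset\}$. We call this score pass@$m$. It agrees with the additive score when $s=1$ or $m=1$. Otherwise the value of a list depends on which labels tend to be correct together, and a group of labels can be observed together only by predicting all of them at once. This raises the question we study:

*Does sparsity still reduce the cost of bandit feedback to an additive $K/\varepsilon$ when the score is not additive?*

Existing results do not suggest so. Treating each list as an action in the theorem of Erez et al. (2026) gives the rate $sK^{m-1}/\varepsilon^2+K^m/\varepsilon$ for fixed $m$. Without sparsity, a search through all $\binom Km$ lists is necessary (Simchowitz et al., 2016).

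We answer the question for every monotone score. For large $K$, the dependence on $K$ remains an additive $K/\varepsilon$. However, new terms with fractional powers of $\varepsilon$ can appear, and the signs of the finite differences of the score determine exactly which ones do.

### 1.1 Summary of contributions

Let $r=\min\{s,m\}$, and score a list by $g(|a\cap Y|)$ for a nondecreasing $g:\{0,\dots,r\}\to[0,1]$. Let $d$ be the degree of $g$, and let $I_g$ be the set of $k\ge1$ for which some $k$-th forward difference of $g$ is positive. For $I\subseteq[d]$, define

$$
\Psi_I=\frac{s^d}{\varepsilon^2}+\frac1\varepsilon\sum_{k\in I}N_k,
\qquad N_1=K,\qquad N_k=\min\big\{K,\;s\,\varepsilon^{-1/(k-1)}\big\}^k\quad(k\ge2).
$$

- **Learning.** An algorithm with closed-form updates finds an $\varepsilon$-optimal policy in $O_m(\Psi_{I_g}\log(|\Pi|/\delta))$ rounds (Theorem 1). For $m=1$, this is the rate $s/\varepsilon^2+K/\varepsilon$.
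- **Evaluation.** The values of all policies can be estimated to accuracy $\varepsilon$ in $O_m(\Psi_{[d]}\log(|\Pi|/\delta))$ rounds (Theorem 2).
- **Long lists.** For constant $s$, the rate $K/(m\varepsilon)+\varepsilon^{-3}$ is achievable with constants independent of $m$ (Theorem 3).
- **Lower bounds.** Fix $m$ and $g$, and take constant confidence and small enough $\varepsilon$. Theorems 1 and 2 are then tight up to a factor $O(\log K)$, for all $s$ and all $K\ge3m$. This holds even against improper learners (Theorem 4).

For constant $s,m$ and $K\ge1/\varepsilon$, the tight rates take the form $(K/\varepsilon+\varepsilon^{-p})\log|\Pi|$. For learning, $p=2+1/(k_0-1)$, where $k_0$ is the least element of $I_g\setminus\{1\}$. If there is no such element, then $p=2$.

| Score | $I_g$ | $p$ for learning | $p$ for evaluation |
|---|---|---|---|
| Additive | $\{1\}$ | $2$ | $2$ |
| pass@$m$, $r=2$ | $\{1\}$ | $2$ | $3$ |
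| pass@$m$, $r\ge3$ | odd $k\le r$ | $5/2$ | $3$ |
| Any non-concave score, such as "at least two correct" | contains $2$ | $3$ | $3$ |

At $K=1/\varepsilon$ and $s,m\ge3$, this improves the rate for pass@$m$ from $\varepsilon^{-(m+1)}$ to the optimal $\varepsilon^{-5/2}$. The table also shows that estimating all policies uniformly, as the two-phase algorithms of Erez et al. (2024, 2026) do, cannot be optimal for pass@$m$ when $r\ge2$.

### 1.2 Technical overview

**Where the new terms come from.** Suppose that each of $n$ labels is correct with probability about $s/n$. We can add mass $\varepsilon$ to the event that a hidden $k$-set $U$ is entirely correct, while preserving all marginals that do not involve the whole of $U$. Doing so removes mass from the $(k-1)$-subsets of $U$, which is possible as long as $(s/n)^{k-1}\gtrsim\varepsilon$. This leaves about $N_k$ candidates for $U$, each of which takes $1/\varepsilon$ rounds to check.

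The perturbation changes the value of a list containing $U$ by $\varepsilon$ times a $k$-th difference of $g$. An evaluator must find $U$ whatever the sign of this change. A learner must find it only if the sign is positive. For pass@$m$, a hidden pair only makes two labels more redundant, whereas a hidden triple improves the list.

**Upper bound via a sieve.** Inclusion–exclusion writes the score as a sum over subsets of $a\cap Y$, but there are about $K^d$ subsets to explore. We stop the expansion at sets that the learner's current policy distribution rarely predicts. Each stopped branch leaves a remainder that is a finite difference of $g$. If that difference is never positive, we drop the branch and do not explore it.

The resulting surrogate overestimates every policy, and it is nearly exact on average under the current distribution. These two properties suffice for multiplicative weights. Sorting the labels at each step of the expansion keeps the number of $k$-sets at $O_m(N_k)$.

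### 1.3 Related work

**Sparse contextual bandits.** The results of Erez et al. (2024, 2026) and Erez and Koren (2025) concern additive scores. From them we take the principle that sampling from a policy distribution gives importance weights whose average variance is controlled by sparsity. Hanneke et al. (2026a) treat realizable single-label bandit learning, and Hanneke et al. (2026b) treat prediction of one label when several are correct. Our update is a variant of Exp4 (Auer et al., 2002). Its reciprocal form, which gives high-probability bounds, follows an estimator of Audibert and Bubeck (2010).

**Bandits with nonlinear scores.** Radlinski et al. (2008) and Streeter and Golovin (2008) compete with a $1-1/e$ fraction of the best list's value. Kveton et al. (2015) compete with the full value, assuming independent labels.

Two papers on dependent labels are closest to ours. Simchowitz et al. (2016) prove exhaustive-search lower bounds for pass@$m$ by planting a dependent set whose proper subsets are independent. They also observe that the feasible size of this perturbation depends on parity. Chen et al. (2021) show that a link function of degree $d$ gives adversarial regret $\widetilde\Theta(\sqrt{K^dT})$ under full-bandit feedback. Neither paper considers contexts or sparsity. Our lower bound uses their planting idea, and our term $s^d/\varepsilon^2$ is the sparse counterpart of their rates. To our knowledge, the terms $N_k/\varepsilon$ for $k\ge2$, the sign criterion and the matching algorithm are new.

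**Sieves and frequent itemsets.** One-sided truncation of inclusion–exclusion is the idea of Brun's sieve (see Friedlander and Iwaniec, 2010). Our tree is a set-enumeration tree with reordering by frequency, as in Bayardo (1998). The exponent $k/(k-1)$ is that of the Kruskal–Katona theorem, which Geerts et al. (2005) used to count candidate itemsets. We prove the versions we need directly.

## 2 Problem setup

**Bandit list classification.** Let $\mathcal A$ be the family of $m$-subsets of $[K]$, and let $\Pi\subseteq(\mathcal X\to\mathcal A)$ be finite. An unknown distribution $\mathcal D$ generates pairs $(x,Y)$ with $Y\subseteq[K]$ and $|Y|\le s$, where $1\le s\le K$. In round $t$:

- An independent pair $(x_t,Y_t)\sim\mathcal D$ is drawn, and the learner sees $x_t$.
- The learner predicts $a_t\in\mathcal A$ and observes $a_t\cap Y_t$.

**Scores.** A score is a known, nondecreasing, nonconstant function $g:\{0,\dots,r\}\to[0,1]$, normalized so that $g(0)=0$. Its differences are

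$$
\Delta^kg(j)=\sum_{i=0}^k(-1)^{k-i}\binom ki g(j+i),\qquad j,k\ge0,\quad j+k\le r .
$$

They satisfy $|\Delta^kg(j)|\le2^{k-1}$ for $k\ge1$. The degree $d$ is the largest $k\le r$ with $\Delta^kg\not\equiv0$, so $\Delta^dg$ is a nonzero constant. We set

$$
I_g=\{k\in[d]:\Delta^kg(j)>0\text{ for some }j\}.
$$

**Objectives.** The value of a possibly randomized policy is $R_{\mathcal D}(\pi)=\mathbb E\,g(|\pi(x)\cap Y|)$. A *learner* must output a policy of value at least $\max_{\pi\in\Pi}R_{\mathcal D}(\pi)-\varepsilon$. An *evaluator* must output numbers $\widehat R(\pi)$ with $|\widehat R(\pi)-R_{\mathcal D}(\pi)|\le\varepsilon$ for all $\pi\in\Pi$. Each must succeed with probability at least $1-\delta$ after $T$ rounds, for every $\mathcal D$. Throughout, $\varepsilon,\delta\in(0,1/2]$.

**Example: pass@$m$.** For $g(j)=\mathbf 1\{j\ge1\}$ and $k\ge1$, we have $\Delta^kg(0)=(-1)^{k+1}$, and $\Delta^kg(j)=0$ for $j\ge1$. Hence $d=r$, and $I_g$ consists of the odd numbers up to $r$.

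## 3 Upper bound via a combinatorial sieve

**The tree.** Fix $\alpha\in(0,1)$ and a random list $A$, and let $Q(U)=\mathbb P(U\subseteq A)$. Call a set $U$ *heavy* if $Q(U)\ge\alpha s^{-|U|}$, and *light* otherwise.

We build a tree whose nodes are sets $U$. Each node carries a set of candidates $C(U)$ disjoint from $U$. The root is $\emptyset$, with $C(\emptyset)=[K]$. Every heavy node with $|U|<d$ is expanded as follows:

1. Sort $C(U)$ as $z_1,z_2,\dots$ in nonincreasing order of $Q(U\cup\{z\})$, breaking ties by label.
2. For each $i$, create the child $U\cup\{z_i\}$ of *rank* $i$, with candidates $\{z_1,\dots,z_{i-1}\}$.

Every set in the subtree of the child of rank $i$ contains $z_i$ and no later $z_{i'}$. Distinct nodes are therefore distinct sets. Let $\mathcal H$ be the set of heavy nodes other than the root, and let $\mathcal L$ be the set of light nodes.

**Lemma 1.** *For every $Z\subseteq[K]$ with $|Z|\le r$,*

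$$
g(|Z|)=\sum_{U\in\mathcal H,\;U\subseteq Z}\Delta^{|U|}g(0)\;+\sum_{U\in\mathcal L,\;U\subseteq Z}\Delta^{|U|}g\big(|Z\cap C(U)|\big).
$$

**The surrogate score.** Given $I\subseteq[d]$, retain the family $\mathcal F=\mathcal H\cup\{U\in\mathcal L:|U|\in I\}$ and define

$$
\bar g(Z)=\sum_{U\in\mathcal F,\;U\subseteq Z}c_U,
\qquad
c_U=\begin{cases}\Delta^{|U|}g(0)&\text{if $U$ is heavy},\\ 2^{|U|-1}&\text{if $U$ is light}.\end{cases}
\tag{1}
$$

**Lemma 2.** *Suppose $I\supseteq I_g$ and $|Y|\le s$. Then $\bar g(a\cap Y)\ge g(|a\cap Y|)$ for every list $a$, and*

$$
\mathbb E_A\,\bar g(A\cap Y)\le\mathbb E_A\,g(|A\cap Y|)+7\alpha .
$$

**Lemma 3.** *The tree has $K$ nodes of size $1$, and at most $\min\{K,\;e\,ms\,\alpha^{-1/(k-1)}\}^k$ nodes of each size $k\ge2$.*

**Algorithm and analysis.** We rebuild the tree in every round from the current distribution over policies.

> **Algorithm 1: Multiplicative weights with a sieve**
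>
> **Parameters:** $I\subseteq[d]$, $\alpha=\varepsilon/20$, and $L\ge s^d/\alpha$.
>
> **Initialize:** $B=3^rL$, $\eta=1/(2B)$, $\Lambda=\log(4|\Pi|/\delta)$, $T=\lceil4B\Lambda/\alpha\rceil$, and $W_1(\pi)=1$ for all $\pi\in\Pi$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $p_t\propto W_t$ and observe $x_t$. Build the tree for $A=\pi(x_t)$ with $\pi\sim p_t$, obtaining $Q_t$, $\mathcal H_t$, $\mathcal F_t$ and the coefficients $c_U$.
> 2. With probability $1/2$, draw $\pi\sim p_t$ and predict $a_t=\pi(x_t)$. Otherwise *probe*: draw a light member of $\mathcal F_t$ uniformly and predict a fixed list containing it. If there is no light member, predict any fixed list.
> 3. Let $q_t(U)$ be the probability that step 2 produces $a_t\supseteq U$. For all $\pi\in\Pi$, set
> $$
> u_t(\pi)=\sum_{U\in\mathcal F_t}\frac{c_U\,\mathbf 1\{U\subseteq\pi(x_t)\cap a_t\cap Y_t\}}{q_t(U)},
> \qquad
> W_{t+1}(\pi)=\frac{W_t(\pi)}{1-\eta\,u_t(\pi)} .
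> $$
>
> **Return** the randomized policy $\bar p=\frac1T\sum_{t=1}^Tp_t$.

Unless stated otherwise, we take

$$
L=\frac{s^d}{\alpha}+\sum_{k\in I}(20em)^kN_k .
\tag{2}
$$

**Theorem 1.** *With $I=I_g$, Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. For an absolute constant $C$, it uses*

$$
T\le(Cm)^r\,\Psi_{I_g}\log\frac{|\Pi|}{\delta}
$$

*rounds.*

*Proof (sketch).* By Lemma 3, every retained set is observed with probability at least $1/(2L)$, which bounds the range of $u_t$. Sparsity bounds the $p_t$-average of its second moment by $O(3^rs^d)$. By Lemma 2, the logarithm of the best policy's weight grows at rate at least $\eta\max_\pi R_{\mathcal D}(\pi)$, while that of the total weight grows at rate at most $\eta(R_{\mathcal D}(p_t)+O(\alpha))$. Comparing the two proves the claim. Appendix B has the full proof and the proofs of Lemmas 1–3. ∎

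**Proper learning.** The proof shows that $\bar p$ is $0.6\varepsilon$-optimal. By Markov's inequality, a draw from $\bar p$ is then $0.8\varepsilon$-optimal with probability at least $1/4$. Draw $O(\log(1/\delta))$ policies, estimate each to within $0.1\varepsilon$ by playing it, and keep the best. With probability $1-2\delta$ this gives an $\varepsilon$-optimal member of $\Pi$, at a cost of $O(\varepsilon^{-2}\log^2(1/\delta))$ further rounds.

Combining Theorem 1 with the lower bound of Appendix D gives the following.

**Corollary 1.** *Fix $s,m\ge3$, let $\varepsilon$ be small enough, and let $K\ge\varepsilon^{-1/2}$. At constant confidence, the worst-case sample complexity of pass@$m$ is*

$$
\Big(\frac K\varepsilon+\frac1{\varepsilon^{5/2}}\Big)\log|\Pi|,
$$

*up to a factor $O(\log K)$. The same holds for reward vectors $\phi\in[0,1]^K$ with at most $s$ nonzero entries, semi-bandit feedback, and score $\max_{z\in a}\phi(z)$.*

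For the second statement, the learner draws a uniform threshold $\xi\in[0,1]$ in each round and sets $Y=\{z:\phi(z)>\xi\}$. It can compute $a\cap Y$ from its feedback, and $\mathbb P_\xi(a\cap Y\ne\emptyset)=\max_{z\in a}\phi(z)$. The lower bound carries over because binary rewards are a special case.

## 4 Upper bound for uniform evaluation

An evaluator cannot discard remainders by their sign, so we take $I=[d]$. We also change the role of the weights. As in the first phase of Erez et al. (2026), they now favor policies that are poorly estimated. We replace the coefficients in (1) by

$$
c_U=\begin{cases}2^{|U|-1}\,\alpha s^{-|U|}/Q_t(U)&\text{if $U$ is heavy},\\ 2^{|U|-1}&\text{if $U$ is light},\end{cases}
\tag{3}
$$

and output $\widehat R(\pi)=\frac1T\sum_tv_t(\pi)$, where

$$
v_t(\pi)=\sum_{U\in\mathcal H_t}\frac{\Delta^{|U|}g(0)\,\mathbf 1\{U\subseteq\pi(x_t)\cap a_t\cap Y_t\}}{q_t(U)} .
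$$

The light coefficients in (3) account for the bias of $v_t$, and the heavy ones for its variance.

**Theorem 2.** *This variant of Algorithm 1 uses $T\le(Cm)^r\,\Psi_{[d]}\log(|\Pi|/\delta)$ rounds. With probability at least $1-\delta$, it satisfies $|\widehat R(\pi)-R_{\mathcal D}(\pi)|\le\varepsilon$ for all $\pi\in\Pi$.*

The proof is in Appendix C.

## References

- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- R. Bayardo. Efficiently mining long patterns from databases. *SIGMOD*, 1998.
- X. Chen, Y. Han and Y. Wang. Adversarial combinatorial bandits with general non-linear reward functions. *ICML*, 2021.
- L. Erez, A. Cohen, T. Koren, Y. Mansour and S. Moran. Fast rates for bandit PAC multiclass classification. arXiv:2406.12406, 2024.
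- L. Erez and T. Koren. From contextual combinatorial semi-bandits to bandit list classification: improved sample complexity with sparse rewards. arXiv:2502.09257, 2025.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran and A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- J. Friedlander and H. Iwaniec. *Opera de Cribro*. AMS, 2010.
- F. Geerts, B. Goethals and J. Van den Bussche. Tight upper bounds on the number of candidate patterns. *ACM TODS*, 2005.
- S. Hanneke, Q. Meng, S. Moran and A. Shaeiri. PAC learning with bandit feedback: sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026a.
- S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026b.
- B. Kveton, C. Szepesvári, Z. Wen and A. Ashkan. Cascading bandits: learning to rank in the cascade model. *ICML*, 2015.
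- F. Radlinski, R. Kleinberg and T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.
- M. Simchowitz, K. Jamieson and B. Recht. Best-of-K bandits. *COLT*, 2016.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

## A Extension to long lists

The proof of Theorem 1 uses the probing rule only through the condition

$$
q_t(U)\ge\max\Big\{\frac{Q_t(U)}2,\;\frac1{2L}\Big\}\qquad\text{for all }U\in\mathcal F_t .
\tag{4}
$$

The bound $q_t\ge Q_t/2$ holds for any probe. For heavy sets it implies all of (4), since $L\ge s^d/\alpha$. So it is enough that a probe contain each light member of $\mathcal F_t$ with probability at least $1/L$. A different probe removes the powers of $m$ from Theorem 1.

**Theorem 3.** *For every $m\le K$ and every score, there is a learner with*

$$
T=O\Big(3^r\Big(\frac K{m\varepsilon}+\frac{(2es)^d}{\varepsilon^3}\Big)\log\frac{|\Pi|}\delta\Big).
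$$

*If $I_g=\{1\}$, the term $(2es)^d/\varepsilon^3$ can be replaced by $s^d/\varepsilon^2$.*

*Proof.* With probability $1/2$, let the probe be a uniformly random list. This contains any given label with probability $m/K$. Otherwise draw $\pi,\pi'\sim p_t$ independently, and let the probe be a uniform $m$-subset of $\pi(x_t)\cup\pi'(x_t)$.

Let $U=U'\cup\{z\}$ be a node of size $k\ge2$ with parent $U'$, and let $\{z'\}$ be its ancestor of size one. Both $U'$ and $\{z'\}$ are heavy. Since $z\in C(U')\subseteq C(\{z'\})$, we have $Q_t(\{z\})\ge Q_t(\{z'\})\ge\alpha/s$. Hence

$$
\mathbb P\big(U\subseteq\pi(x_t)\cup\pi'(x_t)\big)\ge Q_t(U')\,Q_t(\{z\})\ge\alpha^2s^{-k}.
$$

On this event, the random $m$-subset contains $U$ with probability at least $\binom mk/\binom{2m}k\ge(2e)^{-k}$. So (4) holds with $L=2K/m+2(2es)^d/\alpha^2$.

If $I_g=\{1\}$, uniform probes alone give (4) with $L=K/m+s^d/\alpha$. In both cases, the argument in Appendix B completes the proof. ∎

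We do not know whether pass@$m$ admits the exponent $5/2$ with constants independent of $m$.

## B Proofs for Section 3

We repeatedly use the bound

$$
\sum_{k\ge1}\binom sk2^ks^{-k}\le e^2-1<7 .
\tag{5}
$$

*Proof of Lemma 1.* For a node $U\subseteq Z$, put $F(U)=\Delta^{|U|}g(|Z\cap C(U)|)$. This is defined because $|U|+|Z\cap C(U)|\le|Z|\le r$. At the root, $F(\emptyset)=g(|Z|)$.

Suppose that $U$ is expanded, and let $n=|Z\cap C(U)|$. Exactly $n$ children of $U$ are contained in $Z$. Their candidate sets meet $Z$ in $0,1,\dots,n-1$ labels, respectively. Telescoping gives

$$
F(U)=\Delta^{|U|}g(0)+\sum_{i=0}^{n-1}\Delta^{|U|+1}g(i)=\Delta^{|U|}g(0)+\sum_{U'\text{ child of }U,\;U'\subseteq Z}F(U').
$$

If $U$ is heavy and $|U|=d$, then $F(U)=\Delta^dg(0)$, because $\Delta^dg$ is constant. Apply these identities from the root downward and use $g(0)=0$. ∎

*Proof of Lemma 2.* Compare (1) with Lemma 1. The term of a light node $U$ is replaced by $2^{|U|-1}$ if $|U|\in I$. Otherwise the term is nonpositive, and it is replaced by $0$. Each replacement increases the sum by an amount in $[0,2^{|U|}]$. This proves the first claim. Averaging over $A$ and using (5), we get

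$$
\mathbb E_A\big[\bar g(A\cap Y)-g(|A\cap Y|)\big]\le\sum_{U\in\mathcal L,\;U\subseteq Y}2^{|U|}Q(U)\le\alpha\sum_{k\ge1}\binom sk2^ks^{-k}\le7\alpha .\qquad∎
$$

*Proof of Lemma 3.* The count for size $1$ and the bound $K^k$ are immediate. A node of size $k$ is determined by the ranks $i_1,\dots,i_k$ along its path from the root. A child of rank $i$ has $i-1$ candidates, so $i_1>\dots>i_k\ge1$.

Since $\sum_{z\notin U}Q(U\cup\{z\})\le mQ(U)$ and the children are sorted, the child of rank $i$ has $Q$-value at most $mQ(U)/i$. The parent of our node therefore has $Q$-value at most $m^{k-1}/(i_1\cdots i_{k-1})$. That parent is heavy, so

$$
i_1\cdots i_{k-1}\le(ms)^{k-1}/\alpha .
$$

By Lemma 5 in Appendix E, there are at most $e^{k-1}(ms)^k\alpha^{-k/(k-1)}$ such rank sequences. ∎

Let $\mathbb E_t$ denote expectation conditional on the first $t-1$ rounds, and write $Z_t(\pi)=\pi(x_t)\cap Y_t$.

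**Lemma 4.** *Assume (4). Let $(h_U)_{U\in\mathcal F_t}$ be determined by the past and $x_t$, with $|h_U|\le2^{|U|-1}$. Set $X=\sum_{U\in\mathcal F_t}h_U\mathbf 1\{U\subseteq Z_t(\pi)\cap a_t\}/q_t(U)$. Then, with sums ranging over $U\in\mathcal F_t$,*

$$
\mathbb E_tX=\mathbb E_t\sum_{U\subseteq Z_t(\pi)}h_U,
\qquad
|X|\le\frac{3^r}2\max_{U:\,h_U\ne0}\frac1{q_t(U)},
\qquad
\mathbb E_tX^2\le\frac{3^r}2\,\mathbb E_t\sum_{U\subseteq Z_t(\pi)}\frac{|h_U|}{q_t(U)} .
$$

*Proof.* Given the past and $x_t$, the list $a_t$ is independent of $Y_t$ and contains $U$ with probability $q_t(U)$. This gives the mean. Since $|Z_t(\pi)|\le r$, we have $\sum_{U\subseteq Z_t(\pi)}|h_U|\le3^r/2$, which gives the range. By Cauchy–Schwarz,

$$
X^2\le\frac{3^r}2\sum_{U\subseteq Z_t(\pi)}\frac{|h_U|\,\mathbf 1\{U\subseteq a_t\}}{q_t(U)^2}.
$$

Taking expectations gives the last bound. ∎

*Proof of Theorem 1.* By Lemma 3 and (2), the family $\mathcal F_t$ has at most $L$ light members, so (4) holds. Lemma 4 gives $|u_t(\pi)|\le B$. Thus $\eta|u_t(\pi)|\le1/2$, and all weights are positive.

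Lemmas 2 and 4 give

$$
\mathbb E_tu_t(\pi)\ge R_{\mathcal D}(\pi)\quad\text{for all }\pi,
\qquad
\mathbb E_t\sum_\pi p_t(\pi)u_t(\pi)\le R_{\mathcal D}(p_t)+7\alpha .
\tag{6}
$$

Next, average the second-moment bound of Lemma 4 over $\pi\sim p_t$. Using (4), (5) and $L\ge s^d/\alpha$, we get

$$
\mathbb E_t\sum_\pi p_t(\pi)u_t(\pi)^2
\le\frac{3^r}2\,\mathbb E_t\sum_{U\in\mathcal F_t,\;U\subseteq Y_t}2^{|U|-1}\frac{Q_t(U)}{q_t(U)}
\le3^r\sum_{k=1}^d\binom sk2^{k-1}\le4\cdot3^rs^d\le4\alpha B .
\tag{7}
$$

Let $\pi^\star$ be optimal in $\Pi$. By (6), $\mathbb E_t[1-\eta u_t(\pi^\star)]\le e^{-\eta R_{\mathcal D}(\pi^\star)}$, and therefore $\mathbb E[1/W_{T+1}(\pi^\star)]\le e^{-\eta TR_{\mathcal D}(\pi^\star)}$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
\log W_{T+1}(\pi^\star)\ge\eta TR_{\mathcal D}(\pi^\star)-\Lambda .
$$

Let $\Phi_t=\sum_\pi W_t(\pi)$. We have $1/(1-y)\le1+y+2y^2$ for $y\le1/2$. Together with (6), (7) and $\eta B=1/2$, this yields

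$$
\mathbb E_t\Phi_{t+1}\le\Phi_t\exp\big(\eta(R_{\mathcal D}(p_t)+11\alpha)\big).
$$

Since $p_t$ is determined by the past, $\Phi_{t+1}\exp\big(-\eta\sum_{i\le t}(R_{\mathcal D}(p_i)+11\alpha)\big)$ is a nonnegative supermartingale with initial value $|\Pi|$. So with probability at least $1-\delta/2$,

$$
\log\Phi_{T+1}\le\eta T\big(R_{\mathcal D}(\bar p)+11\alpha\big)+\Lambda .
$$

On both events, $W_{T+1}(\pi^\star)\le\Phi_{T+1}$ implies

$$
R_{\mathcal D}(\pi^\star)-R_{\mathcal D}(\bar p)\le11\alpha+\frac{4B\Lambda}T\le12\alpha=0.6\,\varepsilon .
$$

The bound on $T$ follows from (2). ∎

## C Proofs for Section 4

*Proof of Theorem 2.* Condition (4) and the bound on $T$ hold as before. The coefficients (3) lie in $[0,2^{|U|-1}]$, so $0\le u_t(\pi)\le B$. Define

$$
b_t(\pi)=\mathbb E_tu_t(\pi)=\mathbb E_t\sum_{U\in\mathcal F_t,\;U\subseteq Z_t(\pi)}c_U .
$$

We first bound $\sum_tb_t(\pi)$ for every policy. Each $U\in\mathcal F_t$ satisfies $c_UQ_t(U)\le2^{|U|-1}\alpha s^{-|U|}$, so (5) gives $\sum_\pi p_t(\pi)b_t(\pi)\le4\alpha$. Since $1/(1-y)\le1+2y$ on $[0,1/2]$, it follows that $\mathbb E\Phi_{T+1}\le|\Pi|e^{8\eta\alpha T}$. Also, for each $\pi$, the process $e^{\eta\sum_{i\le t}b_i(\pi)}/W_{t+1}(\pi)$ is a supermartingale with initial value $1$.

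By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $\pi$ satisfies

$$
\eta\sum_tb_t(\pi)-\Lambda\le\log W_{T+1}(\pi)\le\log\Phi_{T+1}\le8\eta\alpha T+\Lambda .
$$

On this event,

$$
\sum_tb_t(\pi)\le8\alpha T+4B\Lambda\le9\alpha T\qquad\text{for all }\pi\in\Pi .
\tag{8}
$$

Now let $H=3^rs^d/\alpha$, so that $H\le B$. For heavy $U$ we have $1/q_t(U)\le2s^d/\alpha$ and $2^{|U|-1}/q_t(U)\le2s^dc_U/\alpha$. Since $I=[d]$, every light node belongs to $\mathcal F_t$, and its term in Lemma 1 has absolute value at most $c_U$. Lemmas 1 and 4 therefore give

$$
|\mathbb E_tv_t(\pi)-R_{\mathcal D}(\pi)|\le b_t(\pi),\qquad|v_t(\pi)|\le H,\qquad\mathbb E_tv_t(\pi)^2\le Hb_t(\pi).
$$

Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain for each sign $\sigma\in\{\pm1\}$

$$
\mathbb E_t\exp\Big(\frac{\sigma(v_t(\pi)-R_{\mathcal D}(\pi))-2b_t(\pi)}H\Big)\le1 .
$$

Multiply over $t$, apply Markov's inequality, and take a union bound over $\pi$ and $\sigma$. With probability at least $1-\delta/2$,

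$$
T\,|\widehat R(\pi)-R_{\mathcal D}(\pi)|\le2\sum_tb_t(\pi)+H\Lambda\qquad\text{for all }\pi\in\Pi .
$$

Together with (8), this bounds every error by $19\alpha\le\varepsilon$. ∎

## D Lower bound

**Theorem 4.** *For every $m$ and every score $g$ on $\{0,\dots,r\}$, there are $c,\varepsilon_0>0$ with the following property. Let $K\ge3m$, let $s\le K$ satisfy $\min\{s,m\}=r$, and let $\varepsilon\le\varepsilon_0$ and $M\ge1$. Let $\Pi$ be the class of all maps $[M]\to\mathcal A$, so that $\log|\Pi|\le Mm\log K$. Then, for $\delta=1/4$, every learner needs $T\ge cM\Psi_{I_g}$ rounds, and every evaluator needs $T\ge cM\Psi_{[d]}$ rounds.*

*Proof.* We treat each term of $\Psi$ separately, using one construction. Its parameters are integers $k\ge1$, $j\ge0$ and $n$, and reals $\theta\in[0,1/2]$ and $\kappa$, subject to

$$
j+k\le r,\qquad2m\le n\le K-m,\qquad n\theta\le\frac s{2m},\qquad|\kappa\,\Delta^kg(j)|=8\varepsilon .
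\tag{9}
$$

For a law $\nu$ of $Y$, write $f_\nu(a)=\mathbb E_\nu\,g(|a\cap Y|)$.

**The reference law.** Choose disjoint sets $G,P\subseteq[K]$ with $|G|=m-k$ and $|P|=n$, and choose $J\subseteq G$ with $|J|=j$. Include labels in $Y$ independently, with probability $1/2$ on $G$, probability $\theta$ on $P$, and probability $0$ elsewhere. Let $\mu$ be this law conditioned on $|Y|\le s$.

Suppose $z\in a$ and $z'\notin a$, where the inclusion probability of $z'$ is at least that of $z$. Replacing $z$ by $z'$ changes $f_\mu(a)$ by

$$
\sum_{Z\not\ni z,z',\;|Z|<s}\big(\mu(Z\cup\{z'\})-\mu(Z\cup\{z\})\big)\,\Delta^1 g(|Z\cap a|)\ \ge\ 0 .
$$

So for every $k$-subset $U$ of $P$, the list $G\cup U$ attains $f^\star=\max_af_\mu(a)$.

**Planting a set.** Fix such a $U$. Let $\rho$ be the law of a subset of $P\setminus U$ that includes each label independently with probability $\theta$, conditioned on having size at most $s-j-k$. Since $1\le j+k\le\min\{s,m\}$, we have $s-j-k+1\ge s/(j+k)\ge s/m$. By (9) and Markov's inequality, the conditioning event has probability at least $1/2$. Hence, for $V\subseteq U$ and $Z$ in the support of $\rho$,

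$$
\mu(J\cup V\cup Z)\ge2^{-(m-k)}\theta^{|V|}(1-\theta)^{k-|V|}\,\frac{\rho(Z)}2\ge2^{-m-1}\theta^{|V|}\rho(Z),
\tag{10}
$$

with the convention $0^0=1$. On these sets define

$$
\nu_U(J\cup V\cup Z)=\mu(J\cup V\cup Z)+\kappa\,(-1)^{k-|V|}\rho(Z),
$$

and let $\nu_U=\mu$ elsewhere. This measure has total mass one and is supported on sets of size at most $s$. We check that it is nonnegative when we choose the parameters. It has three properties:

- **(a)** If $U\not\subseteq a$, then $a\cap Y$ has the same law under $\nu_U$ as under $\mu$. Indeed, for $z\in U\setminus a$, the perturbations at $V$ and $V\triangle\{z\}$ cancel.
- **(b)** $f_{\nu_U}(G\cup U)=f^\star+\kappa\,\Delta^kg(j)$.
- **(c)** $\mathrm{TV}(\mu,\nu_U)=2^{k-1}|\kappa|$.

Let the context be uniform on $[M]$. Draw independent uniform $k$-subsets $U_1,\dots,U_M$ of $P$, and let $Y\sim\nu_{U_x}$ given $x$.

**Reduction to identification.** We claim that a successful algorithm yields random lists $\hat a_1,\dots,\hat a_M$ with

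$$
\frac1M\sum_x\mathbb P(U_x\subseteq\hat a_x)\ge\frac9{16}.
\tag{11}
$$

For a learner, assume that $\kappa\,\Delta^kg(j)=+8\varepsilon$, and draw $\hat a_x$ from its output policy at $x$. By (a) and (b), any list that does not contain $U_x$ loses at least $8\varepsilon$ at $x$. An $\varepsilon$-optimal policy therefore covers $U_x$ with average probability at least $7/8$. The learner succeeds with probability at least $3/4$, so (11) follows.

For an evaluator, either sign is allowed. Consider the policies $x\mapsto G\cup U'_x$, where each $U'_x$ is a $k$-subset of $P$. Such a policy has value $f^\star\pm8\varepsilon\,|\{x:U'_x=U_x\}|/M$. Select the one with the largest estimate if the sign is positive, and the smallest if it is negative. When the evaluator succeeds, the selected policy has $U'_x=U_x$ on at least $3/4$ of the contexts. Again (11) follows.

**The cost of identification.** By averaging in (11), we can fix a context $x$ and the sets $(U_{x'})_{x'\ne x}$ so that

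$$
\operatorname{avg}_U\mathbb P_U(U\subseteq\hat a_x)\ge9/16 .
$$

Here $\mathbb P_U$ is the law of the learner's observations and output when $U_x=U$. Let $\mathbb P_0$ be the corresponding law when $Y\sim\mu$ at $x$. Let $T_U$ count the rounds with $x_t=x$ and $U\subseteq a_t$.

Any list contains at most a fraction $\beta=\binom mk/\binom nk\le(m/n)^k\le1/2$ of the possible sets $U$. Therefore

$$
\operatorname{avg}_U\mathbb P_0(U\subseteq\hat a_x)\le\frac12,
\qquad
\operatorname{avg}_U\mathbb E_0T_U\le\frac{\beta T}M .
$$

The first inequality shows that $\operatorname{avg}_U\mathrm{TV}(\mathbb P_0,\mathbb P_U)\ge1/16$.

By (a), only the rounds counted by $T_U$ can distinguish $\mathbb P_0$ from $\mathbb P_U$. Coupling the two interactions until their first disagreement and using (c) gives

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_U)\le2^{k-1}|\kappa|\,\mathbb E_0T_U .
$$

The chain rule, data processing and Pinsker's inequality give

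$$
\mathrm{TV}(\mathbb P_0,\mathbb P_U)^2\le\tfrac12\,\mathrm{KL}(\mu\|\nu_U)\,\mathbb E_0T_U .
$$

Averaging each bound over $U$, with Jensen's inequality for the second, we obtain

$$
T\ge\frac{M(n/m)^k}{2^{k+3}|\kappa|}
\qquad\text{and}\qquad
T\ge\frac{M(n/m)^k}{128\max_U\mathrm{KL}(\mu\|\nu_U)} .
\tag{12}
$$

It remains to choose the parameters. All implied constants below, and the required smallness of $\varepsilon$, depend only on $m$ and $g$.

**The term $s^d/\varepsilon^2$.** Take

$$
k=d,\qquad j=0,\qquad\kappa=\frac{8\varepsilon}{\Delta^dg(0)},\qquad\theta=\frac1{4m^2},\qquad n=\max\{2m,\lceil s/2\rceil\}.
$$

These satisfy (9), because $K-m\ge2K/3\ge(K+1)/2$. Moreover $\kappa\,\Delta^dg(0)>0$, so the construction applies to both learners and evaluators.

Put $\zeta=2^{-m-1}\theta^d$. For small $\varepsilon$ we have $|\kappa|\le\zeta/2$, and (10) shows that $\nu_U(J\cup V\cup Z)\ge\zeta\rho(Z)/2$. Thus $\nu_U$ is a probability measure, and

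$$
\mathrm{KL}(\mu\|\nu_U)\le\chi^2(\mu\|\nu_U)\le2^{d+1}\kappa^2/\zeta=O(\varepsilon^2).
$$

The second bound in (12) gives $T=\Omega(Ms^d/\varepsilon^2)$.

**The terms $N_k/\varepsilon$.** For a learner, take $k\in I_g$ and $j$ with $\Delta^kg(j)>0$. For an evaluator, take any $k\in[d]$ and $j$ with $\Delta^kg(j)\ne0$. In both cases set $\kappa=8\varepsilon/|\Delta^kg(j)|>0$. Only sets with $|V|\le k-1$ now lose mass. By (10), $\nu_U$ is therefore nonnegative whenever

$$
\kappa\le2^{-m-1}\theta^{k-1}.
\tag{13}
$$

If $k=1$, take $\theta=0$ and $n=K-m$. Then (9) and (13) hold for small $\varepsilon$.

If $k\ge2$, take

$$
\theta=(2^{m+1}\kappa)^{1/(k-1)},\qquad n=\min\Big\{K-m,\Big\lfloor\frac s{2m\theta}\Big\rfloor\Big\}.
$$

Then (13) holds with equality. For small $\varepsilon$ we have $\theta\le1/(4m^2)$, so $n\ge2m$ and (9) holds.

In both cases $n^k=\Omega(N_k)$, and the first bound in (12) gives $T=\Omega(MN_k/\varepsilon)$.

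Each $\Psi_I$ has at most $m+1$ terms, so taking the largest of these lower bounds proves the theorem. ∎

## E Technical lemma

**Lemma 5.** *Let $k\ge2$ and $X>0$. The number of integer sequences $i_1>\dots>i_k\ge1$ with $i_1\cdots i_{k-1}\le X$ is at most $e^{k-1}X^{k/(k-1)}$.*

*Proof.* Let $\ell=k-1$. The unit cubes $\prod_{l=1}^k(i_l-1,i_l]$ of distinct sequences are disjoint, and they lie in

$$
\Omega_X=\{y\in\mathbb R^k:\;y_1\ge\dots\ge y_k>0,\;\;y_1\cdots y_\ell\le X\}.
$$

By scaling, $\operatorname{vol}(\Omega_X)=X^{k/\ell}\operatorname{vol}(\Omega_1)$.

In $\Omega_1$ we have $y_k\in(0,1]$. Fix $y_k=b$ and substitute $y_l=be^{w_l}$ for $l\le\ell$. The slice becomes

$$
\Big\{w_1\ge\dots\ge w_\ell\ge0,\;\;\sum_lw_l\le\ell\log(1/b)\Big\},
$$

which has volume $(\ell\log(1/b))^\ell/(\ell!)^2$. The Jacobian of the substitution is $y_1\cdots y_\ell\le1$. Therefore

$$
\operatorname{vol}(\Omega_1)\le\frac{\ell^\ell}{(\ell!)^2}\int_0^1\log^\ell(1/b)\,db=\frac{\ell^\ell}{\ell!}\le e^\ell .\qquad∎
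$$
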